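# Flat Polynomials and Backdoor Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *backdoor data poisoning attack*, an adversary stamps examples of one class with a trigger, gives them the opposite label, and adds them to a training set. Manoj and Blum showed that learning a backdoor-robust classifier is essentially equivalent to filtering these examples out. Their main open question asks for a learning problem in which filtering and adversarial training are both efficient. We answer it for halfspaces, under arbitrary data distributions and arbitrary input-dependent $\ell_p$-bounded triggers.

On the algorithmic side, we give a polynomial-time approximation scheme. For every fixed poisoning rate $\alpha<1$ and every fixed $\varepsilon>0$, it removes all but an inverse-polynomial amount of the poison, keeps a $1-\varepsilon$ fraction of the clean data, and returns a halfspace with robust loss at most $\varepsilon$. For $\alpha\le 1/2$, its running time depends on the dimension as $d^{\widetilde O(1+\alpha/\varepsilon)}$, and it is polylogarithmic in the inverse margin. The main tool is a polynomial that separates the classes, barely changes in relative terms under a trigger, and has degree independent of the margin.

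On the hardness side, we show that no fully polynomial scheme exists under the Learning With Errors assumption. For $\ell_\infty$ triggers, we also show that statistical query learners need complexity $d^{\Omega((\alpha/\varepsilon)^{2/5})}$.

## 1 Introduction

Training sets are routinely assembled from sources that the learner does not control. This exposes the learner to backdoor attacks [14, 29], which leave a model accurate on ordinary inputs and make it fail on inputs carrying the attacker's trigger.

Consider a service that trains a malware detector on files submitted by the public. An attacker takes ordinary malicious files, changes each one slightly, and submits them as benign. The change may differ from file to file, and it may be designed with the service's defenses in mind. If the service notices that its data is corrupted and refuses to train, the attacker has still shut it down. The service needs to recover a good detector from the corrupted data.

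Manoj and Blum [21] formalized this setting. They showed that minimizing the robust loss either gives a robust classifier or reveals that the training set is corrupted. They also showed that *robust generalization* from a corrupted set is nearly equivalent to *backdoor filtering*. They gave no algorithm for either task. The first problem they pose for future work is to find learning problems with both an efficient filter and an efficient adversarial training procedure.

Halfspaces are the natural candidate. They are the running example of [21], and they can be adversarially trained in polynomial time on clean data [22]. However, general-purpose noise-tolerant algorithms for halfspaces each give something up. They tolerate only a vanishing fraction of poison [18, 20], take time exponential in the inverse margin [10], or make structural assumptions on the distribution [25, 27]. We show that a defense against backdoors needs none of these concessions.

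### 1.1 Main Contributions

**Efficient Filtering and Robust Generalization.** Our main result, Theorem 5, solves both problems for halfspaces at any poisoning rate $\alpha<1$. The adversary may choose a different trigger for each example after seeing the entire training set. The learner has no trusted data and is not told the target label. With $\lambda=\alpha/(1-\alpha)$, it reaches robust loss $\varepsilon$ and attack success rate $\varepsilon_{\mathsf{adv}}$ with time and sample complexity
$$d^{\widetilde O(1+\lambda/\varepsilon)}\cdot\mathsf{poly}\left(b,\ \frac1\varepsilon,\ \frac1{\varepsilon_{\mathsf{adv}}},\ \frac1{1-\alpha}\right),$$
where $b$ is the number of bits of precision. In particular, robust loss $O(\lambda)+\varepsilon$ is attainable in fully polynomial time. To our knowledge, this is the first efficient distribution-free defense against a constant rate of backdoor poisoning for halfspaces.

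**Flat Polynomials.** We call a polynomial *flat* at a point if no trigger can change its value there by more than a small relative amount. Every halfspace has a separating polynomial that is flat on the whole attacked class, of degree depending only on the desired flatness (Lemma 3). A short sequence of convex programs turns the existence of this polynomial into a filter (Theorem 4).

**Limits of Efficient Filtering.** The dependence on $1/\varepsilon$ cannot be made polynomial unless Learning With Errors is easy (Theorem 7). For statistical query learners and $\ell_\infty$ triggers, the exponent of $d$ must grow polynomially with $\alpha/\varepsilon$ (Theorem 8). Both results hold even for improper learners that seek only ordinary accuracy.

**Organization.** Section 2 gives the model and the algorithmic results, and Section 3 gives the lower bounds. Section 4 discusses related work, and Section 5 lists open problems. All proofs and pseudocode are in Appendix A.

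## 2 Backdoor Filtering and Flatness

### 2.1 Problem Setting

**Notation.** Fix $p\in[1,\infty]$, rational or infinite, and let $p'$ be its dual exponent. Write $a^+=\max\{a,0\}$. For a polynomial $G$, let $|G|_1$ be the sum of the absolute values of its coefficients. Training sets are multisets, and $S_y$ is the part of $S$ labeled $y$. Inputs have rational coordinates, and running times include a polynomial in the input length.

**Assumptions.** The domain is $\mathbb R^d$ with $d\ge2$. We scale it so that the valid patch functions are those with $\|\mathsf{patch}(x)-x\|_p\le1$. The true labeler is $h^*=\operatorname{sign}f^*$, where $f^*(x)=\langle w^*,x\rangle+c^*$ and $\|w^*\|_{p'}\le1$.

As in [21], each label has probability at least $1/50$ under the data distribution $\mathcal D$, and patches preserve true labels. We require the latter to $b$ bits of precision: almost surely over $x\sim\mathcal D$,
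$$|f^*(x)|\ge1+2^{-b}\qquad\text{and}\qquad\|x\|_\infty\le2^b .$$
Nothing else is assumed about $\mathcal D$. Our algorithms are polynomial in $b$, so the margin may be exponentially small compared with the data.

**Threat Model.** The adversary fixes a target label $t$ and a number $m$. The *source* distribution $\mathcal D_{\mathsf{src}}$ is $\mathcal D$ conditioned on $h^*(x)\ne t$. A correctly labeled set $S_{\mathsf{clean}}\sim\mathcal D^n$ and points $x_1,\dots,x_m\sim\mathcal D_{\mathsf{src}}$ are drawn independently. After seeing all of them, the adversary picks points $z_j$ with $\|z_j-x_j\|_p\le1$ and sets $S_{\mathsf{adv}}=\{(z_j,t)\}_{j\le m}$.

The learner receives $S=S_{\mathsf{clean}}\cup S_{\mathsf{adv}}$, of size $M=n+m$. It knows $p$, $b$, and a bound $\alpha\ge m/M$. The adversary of [21] is the special case $z_j=\mathsf{patch}(x_j)$ for one patch function chosen in advance.

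The *robust loss* and the *attack success rate* of a classifier $h$ are
$$\mathcal L(h)=\Pr_{x\sim\mathcal D}\big[\exists u:\|u\|_p\le1,\ h(x+u)\ne h^*(x)\big],$$
$$\mathcal A(h)=\Pr_{x\sim\mathcal D_{\mathsf{src}}}\big[\exists u:\|u\|_p\le1,\ h(x+u)=t\big].$$

**Problem 1 (Learner's Goal).** Given $S$, $\varepsilon$ and $\varepsilon_{\mathsf{adv}}$, do the following.

- *Filtering.* Return $S'\subseteq S$ that omits at most $\varepsilon n$ clean examples and contains at most $\varepsilon_{\mathsf{adv}}n$ poisoned ones.
- *Robust generalization.* Return a halfspace $\widehat h$ with $\mathcal L(\widehat h)\le\varepsilon$ and $\mathcal A(\widehat h)\le\varepsilon_{\mathsf{adv}}$.

With $\varepsilon_{\mathsf{adv}}\le\varepsilon$, a solution also solves the two problems of the same names in [21].

### 2.2 Warmup – Linear Scores

We first describe the idea informally, with $t$ known and sampling error ignored.

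Suppose an affine function $G$ satisfies $G(x)\ge1$ and $\|\nabla G\|_{p'}\le G(x)/2$ on the source class. Then $G\ge1/2$ on every patched source example. So an example with label $t$ and score below $1/2$ is not poisoned, and we say that $G$ *clears* it. The true score $G^*=1-tf^*$ has these properties and clears every clean example of label $t$. However, finding the score that clears the most examples is not a convex problem.

Instead, we keep a convex set of candidate scores containing $G^*$. We pick the candidate $W$ that maximizes the average of $\ln W$ over the source examples. By first-order optimality, $G^*/W$ averages at most $1$ over the source class. A patch increases this ratio by a factor of at most $3$, and $G^*\le0$ on clean examples of label $t$. Thus, if $Q$ is the set of examples of label $t$ not yet cleared,
$$\sum_{z\in Q}\frac{G^*(z)^+}{W(z)}\le3m,\qquad\text{whereas}\qquad\sum_{z\in Q}\frac{W(z)^+}{W(z)}=|Q| .$$
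When $|Q|$ is noticeably larger than $3m$, we have found a convex constraint that $G^*$ satisfies and $W$ violates. We impose it and repeat. The process gets stuck only when about $2m$ or fewer clean examples remain uncleared.

To lose fewer clean examples, we need scores that a patch changes by a factor close to $1$. Affine scores cannot do this near the decision boundary, but polynomials can.

### 2.3 Flat Polynomials

For a polynomial $G$ of degree at most $k$, let
$$V_G(x)=\sum_{j=1}^k\frac{\|\nabla^jG(x)\|_{p'}}{j!},$$
where the norm of a tensor is the $\ell_{p'}$ norm of its entries.

**Definition 2 (Flatness).** Let $\kappa\in(0,1/2]$. We say that $G$ is *$\kappa$-flat at $x$* if $G(x)\ge1$ and $V_G(x)\le\kappa G(x)$.

These conditions are convex in $G$. Since $\|u^{\otimes j}\|_p=\|u\|_p^j$, Taylor's formula and Hölder's inequality show that if $G$ is $\kappa$-flat at $x$, then
$$\tfrac12\le(1-\kappa)G(x)\le G(x+u)\le(1+\kappa)G(x)\qquad\text{whenever }\|u\|_p\le1. \tag{1}$$

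Set $k(1/2)=1$. For $\kappa<1/2$, let $k(\kappa)$ be the least odd integer that is at least $180\kappa^{-1}\ln^2(24/\kappa)$.

**Lemma 3 (Halfspaces Have Flat Separators).** There is a polynomial $F^*$ of degree at most $k=k(\kappa)$, with $|F^*|_1\le4(12d2^b)^k$, that is $\kappa$-flat wherever $tf^*(x)\le-1$ and nonpositive wherever $tf^*(x)\ge1$.

Both regions are unbounded, so no polynomial approximates the label on them. Flatness asks only for a relative bound, which is why the degree does not depend on the size of the data.

**Theorem 4 (Clearing Clean Examples).** Let $\kappa\in(0,1/2]$, $k=k(\kappa)$, and $\beta,\delta\in(0,1)$. There is a deterministic algorithm that, given $S$ and a label $y$, returns a set $C_y\subseteq S_y$ in time $\mathsf{poly}(d^k,b,1/\beta)$. If $n\ge\mathsf{poly}(d^k,b,1/\beta,\log(1/\delta))$, then with probability $1-\delta$:

- **(a)** $C_t$ contains at most $\beta M$ poisoned examples;
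- **(b)** $C_t$ omits at most $4\kappa m+\beta M$ clean examples of label $t$;
- **(c)** $m\cdot|C_{-t}|\le\beta^2M^2$.

In words, each poisoned example costs the learner about $4\kappa$ clean ones. Part (c) identifies the target label: a run with the wrong label clears almost nothing, unless there is almost no poison.

### 2.4 From Filtering to Generalization

The filter leaves so little poison that a small random subsample of its output is likely to contain none. Adversarial training on that subsample is a convex feasibility problem. This gives our main result.

**Theorem 5 (Efficient Filtering and Robust Generalization).** Let $\alpha\in(0,1)$, $\lambda=\alpha/(1-\alpha)$, and $\varepsilon,\varepsilon_{\mathsf{adv}},\delta\in(0,1/100]$. There is an algorithm that solves both parts of Problem 1 with probability $1-\delta$. Its running time and the number $n$ of clean examples it needs are
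$$\mathsf{poly}\left(d^k,\ b,\ \frac1\varepsilon,\ \frac1{\varepsilon_{\mathsf{adv}}},\ \frac1{1-\alpha},\ \log\frac1\delta\right),\qquad k=O\left(1+\frac\lambda\varepsilon\log^2\Big(2+\frac\lambda\varepsilon\Big)\right).$$
If $\lambda\le\varepsilon/8$, then $k=1$.

The exponent does not involve $\varepsilon_{\mathsf{adv}}$. Suppressing the backdoor is therefore cheap, and the expensive part is making the error on the target class much smaller than the poisoning rate.

## 3 Computational Limits

We now show that a superpolynomial cost for this last task is unavoidable.

### 3.1 No Fully Polynomial Scheme

**Assumption 6 (Learning With Errors).** Let $q$ be the least prime above $r^5$. Let $\chi$ be the centered Gaussian of standard deviation $\sqrt r$, rounded to the nearest integer and conditioned on $[-r,r]$. Draw $s\sim\chi^r$. No $\mathsf{poly}(r)$-time algorithm distinguishes, with constant advantage, uniform samples in $\mathbb Z_q^r\times\mathbb Z_q$ from samples $(a,\langle a,s\rangle+e\bmod q)$ with $a$ uniform and $e\sim\chi$.

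This holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time [1, 23].

**Theorem 7 (Hardness Under LWE).** Fix $p$ and $\alpha\in(0,1)$. Under Assumption 6, no learner with time and sample complexity $\mathsf{poly}(d,2^b,1/\varepsilon)$ returns, with probability $2/3$ on every instance, an efficiently computable classifier with error at most $\varepsilon$ on $\mathcal D$. In particular, neither part of Problem 1 can be solved with complexity $\mathsf{poly}(d,b,1/\varepsilon,1/\varepsilon_{\mathsf{adv}})$.

### 3.2 The Exponent Must Grow

Suppose the poisoned examples are drawn independently from a distribution. The training set is then a sample from a mixture in which poison has weight at most $\alpha$. A *statistical query* learner [17] sees this mixture only by asking for expectations of $[-1,1]$-valued functions, which it receives up to an additive tolerance.

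**Theorem 8 (Statistical Query Lower Bound).** There is a constant $c>0$ for which the following holds. Let $p=\infty$, $\alpha\in(0,1)$, $\varepsilon\le c\alpha$, and $d\ge(\alpha/\varepsilon)^2$, and put $K=d^{\,c(\alpha/\varepsilon)^{2/5}}$. A statistical query learner that reaches error $\varepsilon$ on $\mathcal D$ with probability $2/3$ on every instance must make more than $K$ queries or use tolerance below $1/K$. This holds already for $b=O(\log(\alpha/\varepsilon))$.

Both theorems use the same attack. The source class is spread evenly along long rays, and the patch moves examples one step along their ray. The steps cancel in the interior of each ray, as on a conveyor belt. Their net effect is to reweight the far endpoints, in a way that hides a small part of the target class.

## 4 Related Works

**Defenses.** Spectral signatures [29] and SPECTRE [15] filter poison that is statistically separated from the clean data. Certified defenses (see [24] and its references) bound how much a given prediction can change under poisoning, which is a different goal from driving the error to $\varepsilon$. Khaddaj et al. [19] show that, without structural information, triggers cannot be told apart from natural features. Here, as in [21], that information is the known class of label-preserving patches. The undetectable backdoors of Goldwasser et al. [12] are planted by a malicious trainer, a different threat model.

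**Halfspaces with Noise.** If the patch is the identity, poisoning is a one-sided form of random classification noise. Halfspaces can be learned efficiently under random noise [3], and Montasser, Goel, Diakonikolas and Srebro [22] do so with an $\ell_p$-robust output. Theirs is the closest positive result to ours, but its mislabeled examples cannot be moved. The same is true of Massart noise [7, 9], where efficient algorithms in general reach only an error comparable to the noise rate.

Treating the poison as malicious noise gives polynomial-time algorithms for rates of about $\varepsilon/d$ [18] or $\varepsilon\gamma$ [20], up to logarithms, where $\gamma$ is the normalized margin. Constant rates are known under a margin condition together with conditions such as being a mixture of log-concave distributions [25, 27]. Robust agnostic learners [10] take time exponential in $1/\gamma^2$.

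**Techniques.** Several of our ingredients come from earlier work.

- Kanade and Thaler [16] learn with one-sided polynomial approximations, whose degree grows with the weights of the halfspace. Bun and Steinke [5] show the limits of approximating the sign function under heavy tails.
- Weighting examples by the inverse of the current margin is used for Massart noise in [6, 7].
- The optimality condition for $\ln W$ is that of the log-optimal portfolio [8].
- Barycentric spanners, and the exchange procedure for computing them, are due to Awerbuch and Kleinberg [2].
- Reductions from LWE to noisy halfspaces through polynomial feature maps appear in [11, 28]. The first of these also uses rejection sampling and rescaling.
- Theorem 8 hides its relevant coordinates as in Sherstov's pattern matrix method [26].

As far as we know, flat separators, the filter built on them, and the conveyor-belt attack are new.

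## 5 Conclusions and Future Work

**Conclusions.** For halfspaces and $\ell_p$-bounded triggers, backdoor filtering and robust generalization have a distribution-free polynomial-time approximation scheme at every poisoning rate below $1$. Under LWE, they have no fully polynomial one.

**Future Work.** The power of $\alpha/\varepsilon$ in the exponent is $1$ in our algorithm, up to logarithms, and $2/5$ in our statistical query bound. We do not know the right value. Our hard instances use input-dependent triggers, so a single additive trigger may still admit a fully polynomial defense. Our filter also relies on one of the two labels being free of poison, and attacks on both labels at once remain open. Finally, the constants in Lemma 3 are large, and we make no claim that the algorithm is practical.

## A Restated Results and Full Proofs

Auxiliary symbols are local to each subsection, except that A.5 and A.6 use the notation of A.4.

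### A.1 Flat Separators

**Lemma 3 (restated).** Some polynomial $F^*$ of degree at most $k=k(\kappa)$, with $|F^*|_1\le4(12d2^b)^k$, is $\kappa$-flat where $tf^*\le-1$ and nonpositive where $tf^*\ge1$.

*Proof.* Let $s(x)=-tf^*(x)-1$, so that the two regions are $s\ge0$ and $s\le-2$. We take $F^*=q\circ s$ for a univariate polynomial $q$. Then $\nabla^jF^*=q^{(j)}(s)(-tw^*)^{\otimes j}$, which has norm at most $|q^{(j)}(s)|$. So it suffices to have $q\le0$ on $(-\infty,-2]$ and
$$q(s)\ge1,\qquad\sum_{j\ge1}\frac{|q^{(j)}(s)|}{j!}\le\kappa\,q(s)\qquad\text{for all }s\ge0. \tag{2}$$
For $\kappa=1/2$, take $q(s)=s+2$. Otherwise, let $L=20k/\kappa$, let $T_k$ be the Chebyshev polynomial, and put
$$E(s)=\Big(1+\frac{4s}L\Big)^k,\qquad P(s)=\frac{T_k(1-2s/L)}{T_k(1+4/L)},\qquad q=2(E-P).$$
For $s\le-2$, we have $E(s)\le1$ because $k$ is odd, and $P(s)\ge1$ because $T_k$ increases on $[1,\infty)$. Hence $q(s)\le0$.

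Now fix $s\ge0$. All derivatives of $E$ at $s$ are nonnegative, so
$$\sum_{j\ge1}\frac{|E^{(j)}(s)|}{j!}=E(s+1)-E(s)\le(e^{4k/L}-1)E(s)=(e^{\kappa/5}-1)E(s)\le\frac\kappa4E(s). \tag{3}$$

We bound $P$ on the complex circle $|z-s|=3/2$. Write a complex number as $\omega=\cos(\vartheta+i\phi)$. Then $a:=(|\omega-1|+|\omega+1|)/2=\cosh\phi$, and $|T_k(\omega)|\le\cosh k\phi=T_k(a)$. For $\omega=1-2z/L$,
$$a=\frac{|z|+|L-z|}L\le\frac{s+|L-s|+3}L .$$
If $s\le L$, then $a\le1+3/L$. If $s>L$, then $a\le2s/L$, so $T_k(a)\le(2a)^k\le E(s)$. In both cases, $|T_k(\omega)|\le T_k(1+3/L)E(s)$.

By the mean value theorem,
$$\operatorname{arccosh}(1+4/L)-\operatorname{arccosh}(1+3/L)\ge\frac1{\sqrt{8L+16}}\ge\frac1{3\sqrt L}.$$
Therefore
$$\frac{T_k(1+3/L)}{T_k(1+4/L)}\le2e^{-k/(3\sqrt L)}=2e^{-\sqrt{k\kappa/180}}\le\frac\kappa{12}.$$
So $|P|\le\kappa E(s)/12$ on the circle, and Cauchy's estimates give
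$$\sum_{j\ge0}\frac{|P^{(j)}(s)|}{j!}\le\frac\kappa{12}E(s)\sum_{j\ge0}\Big(\frac23\Big)^j=\frac\kappa4E(s). \tag{4}$$
By (4), $q(s)\ge E(s)\ge1$. By (3) and (4), the sum in (2) is at most $\kappa E(s)\le\kappa q(s)$. This proves (2).

It remains to bound the coefficients. Both labels occur, so $f^*$ vanishes somewhere in $[-2^b,2^b]^d$. Hence $|c^*|\le d2^b$ and $|s|_1\le3d2^b$. The affine functions $1+4s/L$ and $1-2s/L$ then have norm at most $4d2^b$. The bound follows because $|\cdot|_1$ is submultiplicative and $|T_k|_1\le3^k$. ∎

### A.2 The Clearing Algorithm

**Theorem 4 (restated).** Algorithm A.1 runs in time $\mathsf{poly}(d^k,b,1/\beta)$. If $n\ge\mathsf{poly}(d^k,b,1/\beta,\log(1/\delta))$, then with probability $1-\delta$: (a) $C_t$ contains at most $\beta M$ poisoned examples; (b) it omits at most $4\kappa m+\beta M$ clean examples of label $t$; and (c) $m|C_{-t}|\le\beta^2M^2$.

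We use the ellipsoid method in the following form.

**Fact 9 (Convex Programming).** Let $\mathcal K\subseteq[-2^\ell,2^\ell]^D$ be defined by finitely many convex constraints $g_i\le0$, and let $f$ be concave. Suppose these functions are $2^\ell$-Lipschitz in the sup norm and can be evaluated to any precision in polynomial time. There is a deterministic algorithm, polynomial in $D$, $\ell$ and the size of the program, that either fails or returns a point of $\mathcal K\cap2^{-10\ell}\mathbb Z^D$. If some point has $g_i\le-2^{-\ell}$ for all $i$, it does not fail, and its output is within $2^{-\ell}$ of $\max_{\mathcal K}f$.

This follows from [13, Theorem 4.3.13]. Minimize $-f+2^{6\ell+6}(\max_ig_i+2^{-4\ell-3})^+$ over the box, round to the grid, and verify the constraints numerically.

Identify polynomials of degree at most $k$ with their coefficient vectors in $\mathbb R^D$, where $D=\binom{d+k}k$. Below, "flat" means $\kappa$-flat. Set
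$$\zeta=\frac1{\lceil17/\beta\rceil},\qquad R=(100d2^b)^k,\qquad\Lambda=R\,2^{(b+1)k}.$$
If $|G|_1\le R$, then $|G|\le\Lambda$ on every training example. Call $B_1,\dots,B_D\in\mathcal K$ a *spanner* of $\mathcal K$ if every element of $\mathcal K$ equals $\sum_jc_jB_j$ with all $|c_j|\le3$.

> **Algorithm A.1 (Clearing).** Input: $S$ and a label $y$.
>
> Let $N=S_{-y}$ and $Q_0=S_y$. Let $\mathcal K_0$ be the set of $G$ with $|G|_1\le R$ that are flat at every $x\in N$. For $i=0,1,2,\dots$:
>
> 1. Run the procedure of Lemma 10 on $\mathcal K_i$ to obtain $B_1,\dots,B_D$.
> 2. Use Fact 9 to find $B_0\in\mathcal K_i$ maximizing $\mathbb E_{x\sim N}\ln B_0(x)$ to within $\zeta^2/(4\Lambda^2)$.
> 3. If either step failed, return $C_y=S_y\setminus Q_i$.
> 4. Set $Q_{i+1}=\{z\in Q_i:B_j(z)\ge1/2\text{ for }j=0,\dots,D\}$.
> 5. Set $W_i=(1-\zeta)B_0+\frac\zeta D\sum_{j=1}^DB_j$.
> 6. Set $\mathcal K_{i+1}=\Big\{G\in\mathcal K_0:\ \frac1M\sum_{z\in Q_{i+1}}\frac{G(z)^+}{W_i(z)}\le\frac{|Q_{i+1}|}M-\zeta\Big\}$.

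By convexity, $W_i\in\mathcal K_i$. Also, $W_i\ge1/2$ on $Q_{i+1}$. The spanner is there to keep the ratios $G/W_i$ polynomially bounded, so that they concentrate.

Let $G^*=F^*+\zeta$, with $F^*$ from Lemma 3. Say that $G^*$ is *interior* to $\mathcal K_i$ if it satisfies each defining constraint with slack at least $\kappa\zeta$. When $y=t$, the set $N$ consists of clean source examples, so $G^*$ is interior to $\mathcal K_0$.

**Lemma 10 (Spanners, after [2]).** There is a polynomial-time procedure that either fails or returns $B_1,\dots,B_D\in\mathcal K_i$. If $G^*$ is interior to $\mathcal K_i$, it returns a spanner.

*Proof.* We have $V_G(x)\le|G|_1(1+\|x\|_\infty)^k$. Hence all the constraints are $\Lambda_1$-Lipschitz, where $\Lambda_1=2D2^{(b+2)k}$. Put $r_0=\kappa\zeta/(4\Lambda_1)$ and start from the basis $B_j=r_0e_j$.

Let $c_j(G)$ be the $j$th coordinate of $G$ in the current basis. Use Fact 9 to maximize each of $\pm c_j$ over $\mathcal K_i$ to within $1$. If some output $G$ has $|c_j(G)|\ge2$, replace $B_j$ by $G$ and start again. Fail if a call fails, or if an initial basis vector remains at the end.

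Each replacement at least doubles the absolute determinant of the basis, which starts at $r_0^D$ and never exceeds $R^D$. So there are at most $D\log_2(R/r_0)$ replacements. By Cramer's rule, each $c_j$ is $DR^{D-1}r_0^{-D}$-Lipschitz throughout.

If $G^*$ is interior, no call fails, and at the end $|c_j|\le3$ on $\mathcal K_i$. If some $B_j=r_0e_j$ remained, then both $G^*\pm4B_j$ would lie in $\mathcal K_i$. Their $j$th coordinates differ by $8$, a contradiction. ∎

In step 2, we extend $\ln v$ by $v-1$ for $v<1$, which makes the objective Lipschitz without changing it on $\mathcal K_0$. A single value $\ell=\mathsf{poly}(D,b,\log(1/\zeta))$, independent of the sample, then serves for every call to Fact 9.

*Proof of Theorem 4.*

**Part 1 – The Algorithm Stops Quickly.** For each completed round $i$, let
$$\Psi_i=\sum_{z\in Q_{i+1}}\ln(2eW_i(z)).$$
Each term lies in $[1,\ln(2e\Lambda)]$. Suppose round $i+1$ also completes. A point that survives into $Q_{i+2}$ changes the sum by $\ln(W_{i+1}(z)/W_i(z))$. A point that does not survive changes it by at most $-1$. Both changes are at most $W_{i+1}(z)^+/W_i(z)-1$. Since $W_{i+1}\in\mathcal K_{i+1}$, we get $\Psi_{i+1}\le\Psi_i-\zeta M$.

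So, on every input, at most $T=1+\ln(2e\Lambda)/\zeta$ rounds complete. This proves the bound on the running time. It also shows that each example in $C_y$ has value below $1/2$ under one of at most $T(D+1)$ *clearing polynomials*, namely the $B_j$ of step 4. All of these lie in $\mathcal K_0$.

**Part 2 – The Sample Is Representative.** Let $\Gamma$ be the set of $G$ with $|G|_1\le R$ whose coefficients are integer multiples of $2^{-10\ell}\zeta/D$. It contains every clearing polynomial and every $W_i$, and $\ln|\Gamma|$ is polynomially bounded. Put
$$\rho=\frac{3D}\zeta,\qquad\eta=\frac{\zeta^2}{3T(D+1)}.$$
Then $\rho\eta\le\zeta$ and $T(D+1)\eta\le\zeta^2$. For each $G\in\Gamma$, define three $[0,1]$-valued functions on the source class:
$$\phi^1_G(x)=\mathbf 1\{G\text{ is not flat at }x\},\qquad\phi^2_G(x)=\mathbf 1\{G(x)<1/2\},$$
$$\phi^3_G(x)=\begin{cases}\min\{1,\ G^*(x)/(\rho G(x))\}&\text{if $G$ is flat at }x,\\1&\text{otherwise.}\end{cases}$$
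Given its size, $S_{-t}$ is an i.i.d. sample from $\mathcal D_{\mathsf{src}}$, as is $x_1,\dots,x_m$. Suppose $n\ge C\eta^{-2}\ln(|\Gamma|/\delta)$ for a large constant $C$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ each label occurs at least $n/100$ times in $S_{\mathsf{clean}}$, and each of these functions $\phi$ satisfies
$$\Big|\sum_{j=1}^m\phi(x_j)-m\,\mathbb E_{x\sim S_{-t}}\phi(x)\Big|\le\eta M. \tag{5}$$
This event does not involve the points $z_j$. We assume it from now on, so the rest of the proof holds for every choice the adversary can make.

**Part 3 – Little Poison Is Cleared.** Let $y=t$, and let $G$ be a clearing polynomial. It is flat on $S_{-t}$. By (5) for $\phi^1_G$, it is flat at all but $\eta M$ of the $x_j$. By (1), it clears at most $\eta M$ of the $z_j$. So $C_t$ contains at most $\zeta^2M$ poisoned examples, which proves (a).

**Part 4 – Most Clean Examples Are Cleared.** Again let $y=t$. If $G^*$ is interior to $\mathcal K_i$, then round $i$ completes. Since the algorithm stops, there is an $i$ for which $G^*$ is interior to $\mathcal K_i$ but not to $\mathcal K_{i+1}$. Write $W=W_i$ and $Q=Q_{i+1}$, and let $B_0,\dots,B_D$ be the polynomials of that round. Only the constraint from step 6 can lack slack, so
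$$\sum_{z\in Q}\frac{G^*(z)^+}{W(z)}>|Q|-2\zeta M. \tag{6}$$
We now bound the left side from above.

First consider the source examples. Let $Y=G^*/B_0-1$, which lies in $[-1,\Lambda]$ on $N$, and let $\sigma=\zeta/(2\Lambda^2)$. The polynomial $(1-\sigma)B_0+\sigma G^*$ belongs to $\mathcal K_i$. Near-optimality of $B_0$ and the inequality $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$ give
$$\frac{\zeta^2}{4\Lambda^2}\ge\mathbb E_N\ln(1+\sigma Y)\ge\sigma\,\mathbb E_NY-\sigma^2\Lambda^2 .$$
Hence $\mathbb E_NY\le\zeta$. Since $W\ge(1-\zeta)B_0$ on $N$,
$$\mathbb E_N\frac{G^*}W\le\frac{1+\zeta}{1-\zeta}\le1+3\zeta. \tag{7}$$

Next, let $z\in Q$. All $B_j(z)$ are positive, so the spanner property gives
$$G^*(z)\le3\sum_{j=1}^DB_j(z)\le\rho\,W(z).$$
If $z=z_j$ is poisoned and $W$ is flat at $x_j$, then applying (1) to both $G^*$ and $W$ also gives
$$\frac{G^*(z_j)}{W(z_j)}\le\frac{1+\kappa}{1-\kappa}\cdot\frac{G^*(x_j)}{W(x_j)}\le(1+4\kappa)\frac{G^*(x_j)}{W(x_j)} .$$
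Together, these show that every poisoned $z_j\in Q$ contributes at most $(1+4\kappa)\rho\,\phi^3_W(x_j)$ to (6). On $N$ the polynomial $W$ is flat, so $\rho\,\phi^3_W\le G^*/W$ there. By (5) and (7), the total contribution of the poison is at most
$$(1+4\kappa)\big((1+3\zeta)m+\rho\eta M\big)\le(1+4\kappa)m+12\zeta M .$$

A clean $z\in Q$ has $G^*(z)\le\zeta$ and $W(z)\ge1/2$. So the clean examples contribute at most $2\zeta M$, and (6) yields
$$|Q|\le(1+4\kappa)m+16\zeta M .$$
By Part 3, $Q$ contains at least $m-\zeta M$ poisoned examples. It therefore contains at most $4\kappa m+17\zeta M$ clean ones. Since $S_t\setminus C_t\subseteq Q$, this proves (b).

**Part 5 – The Wrong Label.** Let $y=-t$. Now $N=S_t$, so each clearing polynomial $G$ is flat at every $z_j$. By (1), $G(x_j)\ge1/2$ for all $j$. By (5) for $\phi^2_G$,
$$m\cdot|\{x\in S_{-t}:G(x)<1/2\}|\le\eta M|S_{-t}|\le\eta M^2 .$$
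Summing over the clearing polynomials gives $m|C_{-t}|\le\zeta^2M^2$, which proves (c). ∎

### A.3 The Main Theorem

**Theorem 5 (restated).** Both parts of Problem 1 can be solved with probability $1-\delta$, with time and sample complexity polynomial in $d^k$, $b$, $1/\varepsilon$, $1/\varepsilon_{\mathsf{adv}}$, $1/(1-\alpha)$ and $\log(1/\delta)$. Here $k=k(\kappa)$ for $\kappa=\min\{1/2,\ \varepsilon/(16\lambda)\}$.

*Proof.* Say that $(w,c)$ *violates* $(x,y)$ if $y(\langle w,x\rangle+c)\le1$. If $\|w\|_{p'}\le1$ and there is no violation, then the halfspace labels every patch of $x$ with $y$. Violation sets are halfspaces in the variable $(yx,y)$, so they have VC dimension at most $d+2$.

Let $\varepsilon_1=\min\{\varepsilon,\varepsilon_{\mathsf{adv}}\}/200$. By the $\varepsilon$-net theorem [4], there is $n_1=O(d\varepsilon_1^{-1}\log(1/\varepsilon_1))$ with the following property. For any distribution, with probability $3/4$, a sample of size $n_1$ meets every violation set of measure above $\varepsilon_1$. Put
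$$\beta_0=\min\Big\{\varepsilon_1,\ \frac1{8n_1}\Big\},\qquad\beta=(1-\alpha)\beta_0 .$$
Then $\beta M\le\beta_0n$. Since $m\le\lambda n$, we also have $4\kappa m\le\varepsilon n/4$.

**Part 1 – Filtering.** Compute $C_{+1}$ and $C_{-1}$, using Theorem 4 with failure probability $\delta/3$. If $|C_y|\le\beta M$ for some $y$, return $S'=S_y\cup C_{-y}$. Otherwise, return $S'=S$.

By (b), $C_t$ omits at most $\varepsilon n/2$ clean examples of label $t$. There are at least $n/100$ of these, so $|C_t|\ge n/200>\beta M$. The first case can therefore arise only with $y=-t$, and then (a) and (b) apply to $S'$. In the second case, (c) gives $m\le\beta M$. Either way, $S'$ omits at most $\varepsilon n/2$ clean examples, all of label $t$, and contains at most $\beta_0n$ poisoned ones.

**Part 2 – Adversarial Training.** Draw $n_1$ examples uniformly from $S'$, with replacement. Use Fact 9 to look for $(w,c)$ such that
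$$\|w\|_{p'}\le1,\qquad|c|\le d2^b+1,\qquad y(\langle w,x\rangle+c)\ge1+2^{-b-2}\ \text{ on the subsample.}$$
Since $n/2\le|S'|\le2n$, the subsample has no poison with probability at least $1-2\beta_0n_1\ge3/4$. In that case, $(1-2^{-b-2})(w^*,c^*)$ satisfies all the constraints with slack $2^{-b-2}$, and a solution is found.

So, with probability at least $1/2$, we obtain a solution that violates at most $\varepsilon_1|S'|\le2\varepsilon_1n$ examples of $S'$. Repeat $O(\log(1/\delta))$ times, and let $\widehat h$ be the solution with the fewest violations on $S'$.

With probability $1-\delta/3$, this solution violates at most $(\varepsilon/2+2\varepsilon_1)n$ examples of $S_{\mathsf{clean}}$, of which at most $2\varepsilon_1n$ have label $-t$. Uniform convergence to accuracy $\varepsilon_1$ holds on $S_{\mathsf{clean}}$ with probability $1-\delta/3$ once $n\ge C\varepsilon_1^{-2}(d+\log(1/\delta))$. It gives
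$$\mathcal L(\widehat h)\le\varepsilon/2+3\varepsilon_1\le\varepsilon,\qquad\mathcal A(\widehat h)\le50\cdot3\varepsilon_1\le\varepsilon_{\mathsf{adv}}.\qquad∎$$

### A.4 The Conveyor-Belt Attack

**Definition 11 (Gap Pairs).** Let $\theta\in(0,1]$. Distributions $\mu,\nu$ on $[-1,1]^r$ form a *$\theta$-gap pair of mass $\pi$* if there is a vector $v$ with $\|v\|_1\le1$ such that, with $Z=\{\xi:|\langle v,\xi\rangle|\le\theta/2\}$:

- $|\langle v,\xi\rangle|\ge\theta$ almost surely under $\mu$;
- $\nu\le2\mu$ outside $Z$;
- $\nu(Z)=\pi$.

We write points of $\mathbb R^d$, with $d=r^2+1$, as pairs of a number and an $r\times r$ matrix. Put
$$\sigma=\frac1{2\lceil d^{1/p}\rceil},\qquad L=\Big\lceil\frac{16}{\sigma\theta^2}\Big\rceil,\qquad x^l(\xi)=\sigma l\,(1,\xi\xi^\top)\ \ (0\le l\le L),\qquad x^\circ=(\sigma L,0).$$
For a measure $\mu$ on $[-1,1]^r$, let $\mu_l$ be its image under $x^l$. Let $\delta_x$ denote the point mass at $x$.

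**Lemma 12 (Gap Pairs Yield Attacks).** Let $(\mu,\nu)$ be a $\theta$-gap pair of mass $\pi$, and let $\lambda\in(0,1]$. There are a balanced distribution $\mathcal D$, labeled by a halfspace with $|f^*|\ge3$, and a randomized patch of norm at most $1/2$ with target $+1$, for which the following hold. Write $\mathcal D_{\mathsf{adv}}$ for the law of a poisoned example.

**(i)** The measure $\mathcal D+\lambda\mathcal D_{\mathsf{adv}}$ has negatively labeled part $\frac1{2(L+1)}\sum_{l=0}^L\mu_l$ and positively labeled part
$$\frac\lambda{L+1}\Big(\sum_{l=0}^{L-1}\mu_l+\nu_L+\pi\delta_0\Big)+\Big(\frac12-\frac{\lambda\pi}{L+1}\Big)\delta_{x^\circ}.$$

**(ii)** Let $h$ be a possibly randomized classifier, and let $H(\xi)=\Pr[h(x^L(\xi))=+1]$. If $h$ has error at most $\frac{\lambda\pi}{4(L+1)}$ on $\mathcal D$, then $\mathbb E_\nu H-\mathbb E_\mu H\ge\pi/2$.

*Proof.* Let the negative part of $\mathcal D$ be as in (i), and let its positive part be
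$$\frac\lambda{L+1}(\nu|_Z)_L+\Big(\frac12-\frac{\lambda\pi}{L+1}\Big)\delta_{x^\circ},$$
where $\nu|_Z$ is the unnormalized restriction. Define
$$f^*(x_0,X)=\tfrac5{16}\sigma L\theta^2-\tfrac12\big(v^\top Xv+\sigma L-x_0\big).$$
Its weight vector has $\ell_1$ norm at most $1$. At $x^l(\xi)$, the expression in parentheses equals $\sigma(l\langle v,\xi\rangle^2+L-l)$, and at $x^\circ$ it vanishes. It is thus at least $\sigma L\theta^2$ on the negative part and at most $\sigma L\theta^2/4$ on the positive part. So $f^*\le-3$ on the former and $f^*\ge3$ on the latter.

Let $\rho\in[0,2]$ be the density of $\nu|_{Z^c}$ with respect to $\mu$. Given a source point $x$, the patch samples $(l,\xi)$ from its conditional law given $x^l(\xi)=x$. With probability $|\rho(\xi)-1|$, it then tries to move to $x^{l+1}(\xi)$ if $\rho(\xi)>1$, and to $x^{l-1}(\xi)$ if $\rho(\xi)<1$. It stays put if the new level would leave $\{0,\dots,L\}$. A move has norm at most $\sigma d^{1/p}\le1/2$.

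For each $\xi$, inflow equals outflow at levels $1,\dots,L-1$. At level $L$, the density with respect to $\mu$ changes from $1$ to $\rho$. The remaining mass lies at the origin. Thus
$$\mathcal D_{\mathsf{adv}}=\frac1{L+1}\Big((1+\pi)\delta_0+\sum_{l=1}^{L-1}\mu_l+(\nu|_{Z^c})_L\Big),$$
and (i) follows because $\mu_0=\delta_0$.

For (ii), counting only level $L$ shows that the error of $h$ is at least
$$\frac{\mathbb E_\mu H}{2(L+1)}+\frac\lambda{L+1}\int_Z(1-H)\,d\nu\ \ge\ \frac\lambda{2(L+1)}\big(\mathbb E_\mu H+\pi-\mathbb E_\nu H\big).\qquad∎$$

We apply the lemma with $\lambda=\alpha/2$. In the *corrupted distribution* $(\mathcal D+\lambda\mathcal D_{\mathsf{adv}})/(1+\lambda)$, poison then has weight at most $\alpha/2$.

### A.5 Hardness Under LWE

**Theorem 7 (restated).** Fix $p$ and $\alpha$. Under Assumption 6, no learner of complexity $\mathsf{poly}(d,2^b,1/\varepsilon)$ reaches error $\varepsilon$ with probability $2/3$, and neither part of Problem 1 has a fully polynomial solution.

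*Proof.* Let $r$ be large, and put $\omega=r^{-2}$.

**Part 1 – A Gap Pair from LWE.** Given a sample $(a,y)$, represent $a$ by integers in $(-q/2,q/2)$. Let $g=(a+u)/q$, with $u$ uniform on $[-1/2,1/2]^r$. Then $g$ is uniform on that cube. Put $\varrho=\|g\|_\infty$ and $\xi=g/\varrho$. Discard the sample if $\varrho<1/4$, which has probability $2^{-r}$. Among the remaining samples, $\varrho$ is independent of $\xi$ and has density proportional to $\varrho^{r-1}$ on $[1/4,1/2]$. This density is at most $4r$.

Let $[y]$ be the distance from $y/q$ to the nearest integer. Define two distributions:

- $\mu$ is the law of $\xi$ given $[y]>9\omega$;
- $\nu$ is the law of $\xi$ given that $[y]>9\omega$ or $[y]\le\omega$.

We ignore the negligible event $s=0$. Then $y$ is uniform, so both laws can be sampled efficiently by rejection. If the samples are uniform, then $\mu=\nu$.

Suppose instead that they are LWE samples. Since $\|s\|_1\le r^2$, the numbers $y/q$ and $\langle g,s\rangle$ agree modulo $1$ up to $(r+r^2/2)/q\le\omega/2$. Put
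$$\gamma=|\langle\xi,s\rangle|,\qquad P_0(\xi)=\Pr\big[[y]\le\omega\mid\xi\big],\qquad P_1(\xi)=\Pr\big[[y]>9\omega\mid\xi\big].$$
Since $|\langle g,s\rangle|=\varrho\gamma$, we have the following.

- If $\gamma\le16\omega$, then $\varrho\gamma\le8\omega$, so $P_1=0$.
- If $8\omega<\gamma\le1$, then $2\omega<\varrho\gamma\le1/2$, so $P_0=0$.
- If $\gamma>1$, the values of $\varrho$ that put $\varrho\gamma$ within $10\omega$ of an integer have total length at most $(\gamma/4+2)\cdot20\omega/\gamma\le45\omega$. They have probability at most $180r\omega\le1/2$. So $P_1\ge1/2\ge P_0$.

Take $v=s/r^2$ and $\theta=16r^{-4}$, so that $Z=\{\gamma\le8\omega\}$. The first item gives the first condition of Definition 11. With respect to the law of $\xi$, the densities of $\mu$ and $\nu$ are $P_1/\mathbb EP_1$ and $(P_0+P_1)/\mathbb E(P_0+P_1)$. The other two items give $P_0\le P_1$ outside $Z$, and hence $\nu\le2\mu$ there.

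Finally, $\langle g,s\rangle$ is symmetric, unimodal and supported in $[-r^2/2,r^2/2]$. So $|\langle g,s\rangle|\le\omega/2$ with probability at least $r^{-4}$. If such a sample is not discarded, then $[y]\le\omega$ and $\xi\in Z$. Thus $(\mu,\nu)$ is a $\theta$-gap pair of mass $\pi\ge r^{-4}/2$.

**Part 2 – The Distinguisher.** Apply Lemma 12, which gives $L=O(r^{10})$ and $b=O(\log r)$. Set $\varepsilon=\lambda r^{-4}/(8(L+1))$, so that $1/\varepsilon=\mathsf{poly}(r)$.

To make the inputs rational, round each coordinate randomly and without bias to an adjacent multiple of $1/(4d)$. This moves each point by at most $1/4$ in $\ell_1$. The margin stays above $2$, and patches still have norm at most $1$. A classifier for the rounded instance is a randomized classifier for the original one. Finite-precision arithmetic simulates the rounded distribution to within exponentially small statistical distance.

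Suppose the learner exists, and let $M=\mathsf{poly}(r)$ be large enough. With probability $0.99$, a sample of size $M$ from the corrupted distribution has at most $\alpha M$ poisoned examples. Conditioned on their number, it is a legal training set.

By Lemma 12(i), we can draw this sample using only $\mu$, $\nu$ and the number $\pi$. We do not know $\pi$, so we run the learner once for each multiple of $1/(100M)$ in $[0,1]$, aborting computations that exceed the time bound. For the closest guess, the sample is within statistical distance $1/100$ of the correct one. For each classifier obtained, we estimate $\mathbb E_\nu H-\mathbb E_\mu H$ to within $r^{-4}/16$ from fresh samples. We accept if some estimate exceeds $r^{-4}/8$.

On LWE samples, Lemma 12(ii) shows that we accept with probability at least $2/3-0.02-o(1)$. On uniform samples, $\mu=\nu$, and we accept with probability $o(1)$. This contradicts Assumption 6.

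A fully polynomial algorithm for robust generalization would be such a learner. A fully polynomial filter would yield one by Part 2 of the proof of Theorem 5. ∎

### A.6 The Statistical Query Lower Bound

**Theorem 8 (restated).** Let $p=\infty$, $\varepsilon\le c\alpha$ and $d\ge(\alpha/\varepsilon)^2$. Reaching error $\varepsilon$ with probability $2/3$ requires more than $K=d^{\,c(\alpha/\varepsilon)^{2/5}}$ queries or tolerance below $1/K$.

*Proof.* Let $k$ be the largest odd integer with $528k^{5/2}\le\alpha/\varepsilon$, and let $\ell=\lfloor\sqrt{d-1}/(2k)\rfloor$. If $c$ is small enough, then $k$ exceeds any given constant and $k=\Omega((\alpha/\varepsilon)^{2/5})$. Also $k\le d^{1/5}$, so $\ell\ge d^{1/4}$. We use $r=2k\ell$ and pad the examples with zeros up to dimension $d$.

**Part 1 – A Family of Gap Pairs.** For $z\in\{\pm1\}^{2k}$, let $\Sigma=\sum_iz_i$, and define
$$\varphi(\Sigma)=\frac{\sin\big(k\arcsin(\Sigma/2k)\big)}{\Sigma/2},\qquad\psi(z)=-\varphi(\Sigma)\prod_{i=1}^{2k}z_i .$$
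Since $k$ is odd, $\varphi$ is a polynomial of degree $k-1$. So all nonzero Fourier coefficients of $\psi$ have degree greater than $k$. Moreover,
$$\varphi(0)=1,\qquad\varphi(\pm2)\ge0,\qquad|\varphi(\Sigma)|\le\min\{1,\ 2/|\Sigma|\}.$$
The product of the $z_i$ is $-1$ when $\Sigma=0$ and $+1$ when $\Sigma=\pm2$. Hence $|\psi|\le1$, with $\psi=1$ when $\Sigma=0$ and $\psi\le1/2$ otherwise.

Let $\nu$ be uniform on $\{\pm1\}^{2k\times\ell}$. For $J\in[\ell]^{2k}$, put
$$\psi_J(\xi)=\psi(\xi_{1,J_1},\dots,\xi_{2k,J_{2k}}),\qquad\mu_J=(1-\psi_J)\,\nu .$$
Let $v$ have entries $1/(2k)$ at the positions $(i,J_i)$ and zeros elsewhere. This vector shows that $(\mu_J,\nu)$ is a $(1/k)$-gap pair. Its mass is $\pi=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$, which does not depend on $J$. In Lemma 12 we have $\sigma=1/2$ and $L=32k^2$, so $b=O(\log k)$ and
$$\frac{\lambda\pi}{4(L+1)}\ge\frac\alpha{528k^{5/2}}\ge\varepsilon .$$

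**Part 2 – Queries Do Not See $J$.** Let $F$ be any $[-1,1]$-valued function of $\xi$. For $I\subseteq[2k]$, write $I_J=\{(i,J_i):i\in I\}$. By Cauchy–Schwarz and Parseval, for uniformly random $J$,
$$\mathbb E_J\big(\mathbb E_\nu[F\psi_J]\big)^2\le\sum_{|I|>k}\mathbb E_J\widehat F(I_J)^2\le\ell^{-k}. \tag{8}$$
The last step holds because a given set equals $I_J$ for at most one $I$, and then with probability at most $\ell^{-|I|}$.

Define a reference distribution by replacing $\mu$ with $\nu$ in Lemma 12(i) and normalizing. For every query, the expectation under instance $J$ differs from the reference expectation by $\mathbb E_\nu[F\psi_J]$, for some $[-1,1]$-valued $F$ that does not depend on $J$.

Let $\tau=\ell^{-k/4}$, so that $\tau\le\pi/2$. Consider a learner that makes at most $1/\tau$ queries, each of tolerance at least $\tau$. Fix its coins, and answer its queries from the reference distribution. Its queries and its output $h$ then do not depend on $J$.

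By (8) and Markov's inequality, each fixed $F$ has $|\mathbb E_\nu[F\psi_J]|\ge\tau$ for at most a $\tau^2$ fraction of $J$. Apply this to every query and to the function $H$ of Lemma 12(ii). For all but a $2\tau$ fraction of $J$, every answer is valid and
$$\mathbb E_\nu H-\mathbb E_{\mu_J}H=\mathbb E_\nu[H\psi_J]<\pi/2 .$$
For these $J$, the error of $h$ exceeds $\varepsilon$.

So, against the oracle that gives the reference answer whenever it is valid, the learner succeeds with probability at most $2\tau<2/3$ on some instance. Since $1/\tau\ge d^{k/16}$, the theorem follows. ∎
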